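# Sharp Mean-Square Rates and the Rank–Depth Trade-off in Neural Operators for Viscous Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators are usually benchmarked by their average error on the Burgers and Navier–Stokes equations with Gaussian random initial data. We determine how fast the root-mean-square error can decay. For inputs of smoothness $s>1$ in dimension $d\in\{1,2\}$, the optimal exponent is
$$\gamma=\frac{2s+2}{d}+\frac12 .$$
Every neural operator with a Lipschitz activation, depth $L$, weights bounded by $\Lambda$, and nonlocal terms of total rank $R$ has error at least $c\,(RL\log(2\Lambda R))^{-\gamma}$, whatever its width. Conversely, ReLU Fourier neural operators with $P$ parameters and polylogarithmic depth attain every exponent below $\gamma$. The exponent is $11/2$ for the standard Burgers input distribution and $4$ for the standard Navier–Stokes distribution. The lower bound remains sharp when rank is exchanged for depth, down to networks whose only nonlocal operation is one scalar average.

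## 1 Introduction

Neural operators are widely used as surrogates for partial differential equations. In the Fourier neural operator (FNO) of Li et al. (2021), and in many of its relatives, a layer adds a pointwise map to an operator of finite rank. Only the finite-rank term carries information between different points of the domain.

Lanthaler, Li and Stuart (2023) asked how much of this nonlocality is needed. They proved that averaging sufficiently many channels gives universality, and observed that the cost of reaching a prescribed error is poorly understood. To our knowledge, matching bounds on the mean-square error are missing even for the two flow problems on which the FNO was introduced. The usual lower bound, through the covariance spectrum of the output, does not apply to FNOs. It also decays faster than any power on these problems, because viscosity makes the solutions analytic. This leaves a basic question: how quickly can the error on a viscous flow decrease as the network grows, and which resource limits it?

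We show that the limit comes from communication. Small-scale fluctuations at neighboring locations interact through the quadratic term before viscosity removes them, and their interaction changes the large-scale solution. Predicting that change amounts to estimating the inner product of two independent Gaussian vectors stored on disjoint regions. The necessary bits must pass through the finite-rank terms.

Our contributions are the following.

- **A Mean-Square Lower Bound.** We prove a lower bound with exponent $\gamma$ that allows arbitrary width, learned bases, positional encodings and nonlinear reconstruction (Theorem 1).
- **Optimal Fourier Neural Operators.** Truncating the input at frequency $N$ costs only $N^{-(2s+2+d/2)+o(1)}$ in root mean square. An FNO with $N^d$ parameters, up to logarithmic factors, reaches this error (Theorem 2).
- **The Trade-off between Rank and Depth.** The product $RL$ is the correct measure of cost. The same exponent is attained with any smaller rank and proportionally greater depth (Theorem 3).

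## 2 Related Work

**Approximation by Neural Operators.** Kovachki, Lanthaler and Mishra (2021) emulate pseudo-spectral Navier–Stokes solvers with FNOs. They obtain error $O(N^{-r})$ at cutoff $N$ for solutions of Sobolev regularity $r$. Chandramoorthy, Sanz-Alonso and Waniorek (2026) treat evolution equations that have stable spectral discretizations, and Furuya, Taniguchi and Okuda (2025) implement Picard iteration with neural operators. Our construction also uses Picard iteration, on a geometric time mesh as in Schötzau and Schwab (2000). Its improved rate comes from duality and from cancellation among the random unresolved modes.

**Lower Bounds in Operator Learning.** Lanthaler, Mishra and Karniadakis (2022) bound the mean-square error of linear reconstruction by the tail of the output covariance spectrum. Lanthaler, Molinaro, Hadorn and Mishra (2023) show that FNOs can escape that bound. The lower bounds of Lanthaler and Stuart (2023) and Lanthaler (2024) cover FNOs, but concern hard members of a regularity class of operators. See also Schaeffer (2026) on semilinear equations. Here both the equation and the input distribution are fixed, and the two exponents agree.

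**Communication and Off-Diagonal Rank.** Abelson (1980) bounds exact smooth communication by the rank of a mixed Hessian. Sanford, Hsu and Telgarsky (2023), among others, simulate networks by two-party protocols. Chen, Li, Kim and Lavaei (2026, Theorem D) eliminate the diagonal part of a diagonal-plus-low-rank product by passing to off-diagonal blocks; we eliminate pointwise terms in the analogous way. Our Lemma 2 is a mean-square relative of the gap-Hamming bounds of Chakrabarti and Regev (2012), Vidick (2012) and Sherstov (2012), and we prove it directly.

## 3 Limits of Finite-Rank Architectures

We fix the learning problem and then derive the lower bound from three lemmas. Appendix A contains the proofs.

### 3.1 Equations, Inputs and Networks

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with $d\in\{1,2\}$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Let $\mathcal H\subset L^2(\mathbb T^d;\mathbb R^d)$ consist of the mean-zero fields, required to be divergence-free if $d=2$. The orthogonal projections onto $\mathcal H$ and onto its Fourier modes with $|k|_\infty\le N$ are $\Pi$ and $\Pi_N$.

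Fix $\nu,T>0$ and a trigonometric polynomial $f\in\mathcal H$. The target operator is $\mathcal G(a)=u(T)$, where
$$\partial_tu=\nu\Delta u-B(u,u)+f,\qquad u(0)=a,\qquad B(u,v)=\tfrac d4\,\Pi\operatorname{div}(u\otimes v+v\otimes u).\tag{1}$$
This is Burgers' equation for $d=1$ and the Navier–Stokes system for $d=2$.

**Assumption 1.** The input law $\mu$ is a centered Gaussian measure on $\mathcal H$. Its covariance is a Fourier multiplier $\lambda_k=\lambda_{-k}\asymp|k|^{-2s-d}$, with $s>1$.

Samples lie almost surely in $C^1$ and in $H^\sigma$ for every $\sigma<s$. We study
$$\mathcal E(\Psi)=\big(\mathbb E_{a\sim\mu}\|\Psi(a)-\mathcal G(a)\|^2\big)^{1/2},\qquad \gamma=\frac{2s+2}{d}+\frac12 .$$
Constants may depend on $\nu,T,f,\mu$, but never on the network.

**Definition 1 (Finite-Rank Neural Operator).** Let $v_0(x)=(a(x),x)$ for $x\in[0,1)^d$, and
$$v_l(x)=\rho\Big(W_l(x)v_{l-1}(x)+b_l(x)+\sum_{j=1}^{r_l}\psi_{lj}(x)\int v_{l-1}\cdot dm_{lj}\Big),\qquad 1\le l\le L.$$
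The activation is omitted for $l=L$, and $\Psi(a)=v_L$. Here $\rho$ is $1$-Lipschitz and acts coordinatewise, the coefficient functions are bounded and Borel, and the $m_{lj}$ are vector measures of total variation at most one. For $R,\Lambda\ge1$, the network has *type* $(R,L,\Lambda)$ if $\sum_lr_l\le R$ and $|W_l(x)|,|\psi_{lj}(x)|\le\Lambda$ in the spectral and Euclidean norms.

Widths and biases are unrestricted, and any Lipschitz activation is covered after rescaling. The definition includes averaging neural operators, DeepONet and PCA-Net.

In an FNO with cutoff $K$, each $W_l$ is constant, $b_l$ is a trigonometric polynomial of degree at most $K$, and the nonlocal term is a matrix Fourier multiplier $T_l(k)$ supported on $|k|_\infty\le K$. Singular value decompositions put it in the above form, with $r_l=\sum_k\operatorname{rank}T_l(k)$ and $|\psi_{lj}|\le2\max_k|T_l(k)|$. This holds whether Fourier coefficients are exact or computed on a grid. The parameter count $P$ is the number of entries of all $W_l$, $T_l(k)$ and $\widehat b_l(k)$, so we may take $R\le P$.

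### 3.2 The Communication Bottleneck

Let $\mathcal Q\subset\mathbb R^n$ be a closed cube. A bounded Borel function on $\mathcal Q\times\mathcal Q$ is *$Z$-additive* if the domain can be partitioned into at most $Z$ Borel product sets, on each of which the function has the form $g_1(\xi)+g_2(\eta)$.

**Lemma 1 (Two-Party Simulation).** Let $\Psi$ have type $(R,L,\Lambda)$, let $A\subset\mathbb T^d$ be Borel, and let $a'$ be continuous. Let the continuous fields $p_\xi,q_\eta$ depend linearly on $\xi,\eta$. Suppose that $p_\xi=0$ off $A$, $q_\eta=0$ on $A$, and $\|p_\xi+q_\eta\|_\infty\le1$ on $\mathcal Q\times\mathcal Q$. If $\|\zeta\|=1$ and $0<\varepsilon\le1$, then $\langle\Psi(a'+p_\xi+q_\eta),\zeta\rangle$ is uniformly within $\varepsilon$ of a $Z$-additive function with
$$\log Z\le2R\log\big(7(2\Lambda R)^{2L}/\varepsilon\big).$$

**Lemma 2 (Perturbed Inner Products).** Suppose $\mathcal Q$ has standard Gaussian measure at least $1/2$, and let $\pi$ be that measure conditioned on $\mathcal Q$. Let $F$ be smooth, with $|\partial_\xi\partial_\eta F-I_n|\le1/8$ in spectral norm on $\mathcal Q\times\mathcal Q$. If $\widehat F$ is $Z$-additive and $\log(8Z)\le n/22$, then
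$$\|F-\widehat F\|_{L^2(\pi\otimes\pi)}\ge\sqrt n/8 .$$

The next lemma finds such an inner product inside the flow. Fix a real Fourier mode $\zeta\in\mathcal H$ of unit norm, and put $J(a)=\langle\mathcal G(a),\zeta\rangle$ and $\alpha=s+d/2$.

**Lemma 3 (Interaction of Disjoint Perturbations).** There are $r_0,\varrho>0$ with the following property. For every sufficiently large $d$-th power $n$, with $h=\varrho n^{-1/d}$, there are a closed set $A$ and linear maps $\xi\mapsto p_\xi$, $\eta\mapsto q_\eta$ from $\mathbb R^n$ to smooth fields in $\mathcal H$ such that:

(a) $p_\xi=0$ off $A$, and $q_\eta=0$ on a neighborhood of $A$;

(b) $\|p_\xi+q_\eta\|_{H^\alpha}\le Ch^{-\alpha-1}|(\xi,\eta)|$ and $\|p_\xi+q_\eta\|_\infty\le Ch^{-1-d/2}|(\xi,\eta)|_\infty$;

(c) at every continuous $a\in\mathcal H$ with $\|a\|_\infty\le r_0$, the functional $J$ is smooth and
$$\big|J''(a)[p_\xi,q_\eta]-\xi\cdot\eta\big|\le|\xi||\eta|/8 .$$

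**Theorem 1 (Mean-Square Lower Bound).** Under Assumption 1, there is $c>0$ such that every network of type $(R,L,\Lambda)$ satisfies
$$\mathcal E(\Psi)\ge c\,\big(RL\log(2\Lambda R)\big)^{-\gamma}.$$

To see the exponent, note that the Gaussian input contains independent perturbations $\delta p_\xi$ and $\delta q_\eta$ with $\delta\asymp h^{\alpha+1}$. Their interaction has size $\delta^2\sqrt n\asymp n^{-\gamma}$, and resolving it takes order $n$ bits.

## 4 Optimal Approximation by Fourier Neural Operators

The matching network truncates its input and then solves (1) to high accuracy. Appendix B contains the proofs.

**Lemma 4 (Analyticity).** There are $c,C>0$ such that the following holds for $M\ge1$, $\|a\|_{C^1}\le M$, $t_0=c/M^2$ and $0<t\le T$.

(i) The solution extends holomorphically in time to the disc of radius $\min(t,t_0)/2$ about $t$, with supremum norm at most $CM$.

(ii) If $t\ge t_0$, then $|\widehat u(t,k)|\le CMe^{-t_0|k|_\infty}$. If $t\le t_0$ and $a=\Pi_Na$, then $|\widehat u(t,k)|\le CMe^{-|k|_\infty/N}$.

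Fix $\sigma$ with $\max(1,s-\frac12)<\sigma<s$, and set $\|a\|_*=\|a\|_{C^1}+\|a\|_{H^\sigma}$. By the Fernique and Anderson inequalities, we can choose $M=C_\sigma\sqrt{\log N}$ so that
$$\Omega_N=\{\|a\|_*\le M,\ \|\Pi_Na\|_*\le M\}\quad\text{satisfies}\quad\mu(\Omega_N^c)\le N^{-4d\gamma}.$$

**Lemma 5 (Truncation of a Gaussian Input).** As $N\to\infty$,
$$\big(\mathbb E\,\mathbf 1_{\Omega_N}\|\mathcal G(a)-\mathcal G(\Pi_Na)\|^2\big)^{1/2}\le N^{-(2\sigma+2+d/2)+o(1)}.$$

**Lemma 6 (Solver of Polylogarithmic Depth).** For large $N$ there is a ReLU FNO $\Psi_N$ with cutoff $\lceil N\log^3N\rceil$ and with depth, width and weights $(\log N)^{O(1)}$. Its first layer retains only $\Pi_Na$. It satisfies $\|\Psi_N(a)\|_\infty\le CM$ for every $a$, and
$$\|\Psi_N(a)-\mathcal G(\Pi_Na)\|\le e^{-c\log^2N}\qquad(a\in\Omega_N).$$

**Theorem 2 (Matching Upper Bound).** For every $\gamma'<\gamma$ and all sufficiently large $P$, some ReLU FNO with at most $P$ parameters, and with depth, width and weights $(\log P)^{O(1)}$, has error at most $P^{-\gamma'}$.

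**Corollary 1 (Optimal Parameter Exponent).** Consider sequences of FNOs with at most $P$ parameters for which $L$ and $\log(2\Lambda)$ are $P^{o(1)}$. Every such sequence has error at least $P^{-\gamma-o(1)}$, and some ReLU sequence has error $P^{-\gamma+o(1)}$.

**Remark 1 (The Standard Benchmarks).** Theorems 1 and 2 also hold when the input and output are vorticities (Appendix B.5). The Burgers inputs of Li et al. (2021) have covariance proportional to $(25-\Delta)^{-2}$, so $s=3/2$ and $\gamma=11/2$. Their initial vorticities have covariance proportional to $(49-\Delta)^{-5/2}$, so the velocity has $s=5/2$ and $\gamma=4$.

## 5 The Trade-off between Rank and Depth

The factor $L$ in Theorem 1 arises because later layers can amplify the low-order digits of a pooled number. The next result, proved in Appendix C, shows that a network can use those digits.

**Theorem 3 (Exchanging Rank for Depth).** For every $\gamma'<\gamma$ there is $C$ such that the following holds for all large $n$ and all integers $1\le R\le n$. Some ReLU FNO with cutoff zero and total rank at most $R$ has depth at most $(n/R)(\log n)^C$, width and $\Lambda$ at most $\exp((\log n)^C)$, and error at most $n^{-\gamma'}$.

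These networks satisfy $RL\log(2\Lambda R)\le n^{1+o(1)}$. The exponent in Theorem 1 is therefore sharp at every rank. The case $R=1$ also shows that no positive mean-square lower bound can depend on rank alone.

## 6 Conclusion

For Burgers and two-dimensional Navier–Stokes flows with Gaussian data, the optimal error of a finite-rank neural operator decays with exponent $(2s+2)/d+1/2$ in the budget $RL\log(2\Lambda R)$. The same exponent governs the parameter count of FNOs whose depth and log-weights are subpolynomial.

These results concern asymptotic approximation and leave subpolynomial factors undetermined. They do not address training, or layers of unbounded rank such as full softmax attention. With polynomially bounded weights and unrestricted depth, our bounds place the exponent in $P$ alone between $\gamma$ and $2\gamma$.

## A Proofs for Section 3

**Notation and standard facts.** We write $L^pL^2$ for $L^p(0,T;L^2)$, and $X$ for the continuous fields in $\mathcal H$ with the supremum norm.

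For a centered Gaussian vector in a separable Banach space, the norm has Gaussian tails (Fernique), centered balls have positive probability, and adding an independent vector cannot increase the probability of a centered ball (Anderson); see Bogachev (1998). A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ (Brascamp and Lieb, 1976).

Plancherel's theorem and the Oseen kernel estimate (Lemarié-Rieusset, 2002, Chapter 11) give
$$\|\nabla e^{\nu t\Delta}\Pi g\|_{L^p}\le Ct^{-1/2}\|g\|_{L^p},\qquad p\in\{2,\infty\}.\tag{2}$$
A Volterra operator with kernel $Ct^{-1/2}$ has norm $O(\beta^{-1/2})$ after weighting time by $e^{-\beta t}$. Hence the linear equations below are uniquely solvable. Equation (1) has global solutions for $C^1$ data. The implicit function theorem, applied to its Duhamel form, shows that $a\mapsto u$ is smooth from a neighborhood of $0$ in $X$ to $C([0,T];X)$.

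Put $S(z)=\frac d4(\nabla z+\nabla z^T)$, so that $-\langle B(u,v),z\rangle=\langle u,S(z)v\rangle$ for $z\in\mathcal H$. For $m\in C([0,T];X)$, $t_1\le T$ and smooth $\zeta\in\mathcal H$, define the adjoint solution by
$$-\partial_tz=\nu\Delta z+2\Pi(S(z)m),\qquad z(t_1)=\zeta.\tag{3}$$
By (2), $z\in C([0,t_1];C^1)$, and it depends continuously on $m$. If $\partial_ty=\nu\Delta y-2B(m,y)-B(g_1,g_2)$ with bounded $g_1,g_2$, differentiating $\langle y,z\rangle$ gives
$$\langle y(t_1),\zeta\rangle=\langle y(0),z(0)\rangle+\int_0^{t_1}\langle g_1,S(z)g_2\rangle\,dt.\tag{4}$$

### A.1 Proof of Lemma 1

Every layer is $\Gamma$-Lipschitz in the supremum norm, where $\Gamma=2\Lambda R\ge2$. Let $v_l'$ be the states for input $a'$, and put $\vartheta=\varepsilon\Gamma^{-L}$.

One player knows $\xi$ and maintains an approximate state $\widetilde v_l$ on $A$. The other knows $\eta$ and maintains it on $A^c$. Both know all $v'_l$, and $\widetilde v_0=v_0$. For each $j\le r_l$, each player announces the integral of $\widetilde v_{l-1}-v'_{l-1}$ against $m_{lj}$ over their own region, rounded to the nearest multiple of $\vartheta$. Both then evaluate layer $l$ on their regions.

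The errors $e_l=\|\widetilde v_l-v_l\|_\infty$ satisfy $e_l\le\Gamma e_{l-1}+\Gamma\vartheta/2$, so $e_l\le\Gamma^l\vartheta\le\varepsilon$. Also $\|v_l-v_l'\|_\infty\le\Gamma^l$. Each of the at most $2R$ announcements therefore takes at most $7\Gamma^{2L}/\varepsilon$ values.

Given the preceding announcements, each announcement depends on one player's input only. The inputs producing a fixed transcript thus form a Borel product set. On that set, splitting $\langle\widetilde v_L,\zeta\rangle$ into integrals over $A$ and $A^c$ gives the form $g_1(\xi)+g_2(\eta)$. ∎

### A.2 Proof of Lemma 2

Write $F=\xi\cdot\eta+F_1$. Applying the Poincaré inequality in each variable gives
$$\mathbb E\big|(I-\mathbb E_\xi)(I-\mathbb E_\eta)F_1\big|^2\le\mathbb E\sum_{i,j}|\partial_{\xi_i}\partial_{\eta_j}F_1|^2\le n/64.$$
So $F_1$ is within $\sqrt n/8$ of a globally additive function. It remains to show that $\xi\cdot\eta$ is at distance at least $\sqrt n/4$ from every $Z$-additive function.

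Cells of mass at least $1/(2Z)$ carry at least half of $\pi\otimes\pi$. Fix such a cell $U\times V$. Its standard Gaussian measure is at least $1/(8Z)$. Conditionally on it, $\xi$ and $\eta$ are independent, with covariances $\Sigma$ and $\Sigma'$. Their joint relative entropy with respect to the standard Gaussian is at most $\log(8Z)$. Since Gaussians maximize entropy at a given covariance,
$$\tfrac12\sum_\tau(\tau-1-\log\tau)\le\log(8Z),$$
where $\tau$ runs over the eigenvalues of both matrices.

Every term is nonnegative, and an eigenvalue below $1/2$ contributes more than $1/11$ to the left side. There are therefore at most $n/2$ such eigenvalues in total. Let $E,E'$ be the spectral projections of $\Sigma,\Sigma'$ for $[1/2,\infty)$. Their ranges intersect in dimension at least $n/2$, whence
$$\operatorname{tr}(\Sigma\Sigma')\ge\tfrac14\operatorname{tr}(EE')\ge n/8.$$
On the cell, the component of $\xi\cdot\eta$ orthogonal to additive functions is $(\xi-\mathbb E\xi)\cdot(\eta-\mathbb E\eta)$. Its second moment is $\operatorname{tr}(\Sigma\Sigma')$. Summing over cells gives squared distance at least $n/16$. ∎

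### A.3 Proof of Lemma 3

*Step 1: the Hessian.* Let $z_a$ solve (3) with $m=u$ and $t_1=T$, and write $S_a=S(z_a)$. Let $v_y$ solve $\partial_tv=\nu\Delta v-2B(u,v)$ with $v(0)=y$. Differentiating (1) twice and using (4),
$$J''(a)[p,q]=2\int_0^T\langle v_p,S_av_q\rangle\,dt.\tag{5}$$
Near $a=0$, the map $a\mapsto S_a$ is continuous into $C([0,T]\times\mathbb T^d)$, and $u,S_a$ are uniformly bounded.

*Step 2: nondegeneracy.* We use the backward-uniqueness argument of Bardos and Tartar (1973). In reversed time, $z=z_0$ solves $z'=\nu\Delta z+g$ with $\|g\|\le C\|\nabla z\|$. While $z\ne0$, the quotient $b=\|\nabla z\|^2/\|z\|^2$ satisfies
$$b'=\frac{-2\nu\|(\Delta+b)z\|^2-2\langle g,(\Delta+b)z\rangle}{\|z\|^2}\le\frac{\|g\|^2}{2\nu\|z\|^2}\le Cb.$$
Moreover $(\log\|z\|)'\ge-\nu b-C\sqrt b$. Hence $z$ cannot vanish in finite time, and $z_0(0)\ne0$. A nonzero mean-zero periodic field has nonzero symmetric gradient. Choose $x_0$ with $S_*:=S_0(0,x_0)\ne0$.

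*Step 3: the perturbations.* Let $D=\partial_x$ if $d=1$ and $D=\nabla^\perp$ if $d=2$. The operator $\mathcal L=D^*S_*D$ is nonzero and homogeneous of order two, so $\mathcal L\phi=1$ for some quadratic polynomial $\phi$.

Take open balls $O$ and $O'=O+e_1/2$ with disjoint closures inside $(0,1)^d$. Choose $\Phi\in C_c^\infty((0,1)^d)$ equal to $\phi$ on $O$ and to $-\phi$ on $O'$. Choose $\omega\in C_c^\infty(O)$ with integral $\nu/2$, and set $Q=\omega-\omega(\cdot-e_1/2)$. Then
$$\int(\mathcal L\Phi)Q=\nu,\qquad Q=\partial_1\widetilde Q\quad\text{for some }\widetilde Q\in C_c^\infty((0,1)^d).$$

For $\varrho<1/4$, fixed in Step 5, tile $x_0+[0,\varrho]^d$ by $n$ cubes $x_i+[0,h]^d$. For a profile $g$, write $g_\xi=h^{-d/2}\sum_i\xi_i\,g((x-x_i)/h)$. Define
$$p_\xi=-h^2\Delta D\Phi_\xi,\qquad q_\eta=DQ_\eta .$$
Let $A$ be the complement of the rescaled copies of $O\cup O'$. Third derivatives of $\Phi$ vanish on these balls, which gives (a). Scaling, followed by interpolation between integer Sobolev norms, gives (b).

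*Step 4: reduction to the heat flow.* Assume $|\xi|=|\eta|=1$ and abbreviate $p=p_\xi$, $q=q_\eta$. Since $Q_\eta=h\partial_1\widetilde Q_\eta$, both $y=p$ and $y=q$ satisfy $\|y\|\le C/h$ and $\|\Delta^{-1}y\|\le Ch$. Thus $\bar y(t)=e^{\nu t\Delta}y$ obeys
$$\|\bar y(t)\|\le C\min(1/h,\,h/t),\qquad\|\bar y\|_{L^2L^2}\le C_1,\qquad\|\bar y\|_{L^{4/3}L^2}\le Ch^{1/2}.$$
The constant $C_1$ does not depend on $\varrho$ or $r_0$. By (2),
$$\|(v_y-\bar y)(t)\|\le C\int_0^t(t-t')^{-1/2}\big(\|(v_y-\bar y)(t')\|+\|\bar y(t')\|\big)\,dt'.$$
Absorb the first term using an exponential weight. Apply Young's inequality $L^{4/3}*L^{4/3}\subset L^2$ to the second. This gives $\|v_y-\bar y\|_{L^2L^2}\le Ch^{1/2}$. Replacing $v_p,v_q$ by $\bar p,\bar q$ in (5) therefore costs $O(h^{1/2})$.

*Step 5: freezing the coefficient.* Choose $r_0,\varrho$ so that $|S_a-S_*|\le1/(32C_1^2)$ whenever $\|a\|_\infty\le r_0$, $t\le\varrho$ and $|x-x_0|_\infty\le2\varrho$.

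Outside this space-time region, $|\bar p|\le C_\varrho h$. Indeed, $-\bar p$ is the convolution of the Laplacian of the heat kernel with $h^2D\Phi_\xi$. The latter has $L^1$ norm $O(h)$, and the former is bounded at times or distances at least $\varrho$.

Replacing $S_a$ by $S_*$ thus costs at most $1/16+O(h)$. Extending the time integral to infinity costs $O(h^2)$. What remains is
$$2\int_0^\infty\langle\bar p,S_*\bar q\rangle\,dt=\frac1\nu\langle(-\Delta)^{-1}p,S_*q\rangle=\frac{h^2}\nu\langle\mathcal L\Phi_\xi,Q_\eta\rangle=\xi\cdot\eta .$$
This proves (c) for small $h$. ∎

### A.4 Proof of Theorem 1

Put $b=RL\log(2\Lambda R)$. Choose a $d$-th power $n\in[C'b,4C'b]$, where $C'$ is a large constant.

Let $\mathcal C$ be the covariance of $\mu$, so that $\|\mathcal C^{-1/2}y\|\asymp\|y\|_{H^\alpha}$. By Lemma 3(b), for $\delta=ch^{\alpha+1}$ with $c$ small, the map $V(\xi,\eta)=\delta(p_\xi+q_\eta)$ satisfies $\|\mathcal C^{-1/2}V\|_{\rm op}\le1$. Hence $VV^*\preceq\mathcal C$. We can therefore generate $a\sim\mu$ as
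$$a=a'+\delta(p_\xi+q_\eta),$$
where $a',\xi,\eta$ are independent, $\xi,\eta$ are standard Gaussian, and $a'$ is centered Gaussian with covariance $\mathcal C-VV^*$. The field $a'$ is almost surely continuous, since $a$ is. Anderson's inequality gives
$$\mathbb P(\|a'\|_\infty\le r_0/2)\ge\mu(\|a\|_\infty\le r_0/2)=:c_0>0.$$

Fix such an $a'$. The cube $\mathcal Q=\{|\xi|_\infty\le\sqrt{2\log(4n)}\}$ has Gaussian measure at least $1/2$. On $\mathcal Q\times\mathcal Q$,
$$\|V(\xi,\eta)\|_\infty\le Ch^s\sqrt{\log(4n)}\le\min(1,r_0/2)$$
for large $n$. Thus $F=\delta^{-2}J(a)$ satisfies the hypothesis of Lemma 2.

Apply Lemma 1 to $\delta p_\xi,\delta q_\eta$ with $\varepsilon=\delta^2\sqrt n/16\asymp n^{-\gamma}$. Since $R\log R\le b$,
$$\log(8Z)\le C\big(b+R\log(n/R)\big).$$
Both $n/b$ and $n/R$ tend to infinity with $C'$, uniformly in the network. So this is at most $n/22$ once $C'$ is large. Lemma 2 now gives
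$$\big(\mathbb E_{\pi\otimes\pi}\|\Psi(a)-\mathcal G(a)\|^2\big)^{1/2}\ge\delta^2\sqrt n/8-\varepsilon=\varepsilon .$$
Consequently $\mathcal E(\Psi)^2\ge c_0\varepsilon^2/4\ge cb^{-2\gamma}$. ∎

## B Proofs for Section 4

If $\|a\|_{C^1}\le M$ and $M\ge1$, then on $[0,T]$,
$$\|u\|_\infty\le CM,\qquad\text{and also}\quad\|\nabla u\|_{L^4}\le CM\ \text{ if }d=2.\tag{6}$$
For $d=1$ this is the maximum principle. For $d=2$, apply the maximum principle to the vorticity, followed by the Calderón–Zygmund and Sobolev inequalities.

### B.1 Proof of Lemma 4

We use the parameter trick of Angenent (1990). For $|\lambda-1|<1/2$ and continuous complex fields with $\|b\|_\infty\le CM$ and $\|g\|_\infty\le C$, consider
$$U(\tau)=e^{\lambda\nu\tau\Delta}b+\lambda\int_0^\tau e^{\lambda\nu(\tau-\tau')\Delta}\big(g-B(U,U)\big)(\tau')\,d\tau'.$$
Heat kernels have uniformly bounded $L^1$ norm in every closed sector of the right half-plane. Splitting off half the real part of the time shows that (2) persists for these complex times. For $t_0=c/M^2$, Picard iteration therefore contracts on $[0,t_0]$ in a ball of radius $O(M)$. Its limit is holomorphic in $(\lambda,b,g)$.

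For (i), take $\tau=\min(t,t_0)$, $b=u(t-\tau)$ and $g=f$. For real $\lambda$, uniqueness gives $U(\tau)=u(t-\tau+\lambda\tau)$.

For (ii), take $\lambda=1$ and a coordinate vector $e_j$. If $t\ge t_0$, use $b=u(t-t_0)-ye_j$ and $g(\tau)=f(\cdot+y\tau e_j)$ with $|y|<1$. For real $y$, Galilean invariance gives $U(t_0)=u(t,\cdot+yt_0e_j)-ye_j$. By analytic continuation, $|\widehat u(t,k)e^{2\pi ik_jyt_0}|\le CM$ throughout the disc for $k\ne0$. Choose $j$ with $|k_j|=|k|_\infty$ and $y=\pm i/2$.

If $t\le t_0$ and $a=\Pi_Na$, use $b=a(\cdot+ye_j)$ and $g=f(\cdot+ye_j)$ with $|y|<1/N$. Bernstein's bound $\|b\|_\infty\le e^{2\pi N|\operatorname{Im}y|}\|a\|_\infty$ makes this admissible. For real $y$ we have $U(t)=u(t,\cdot+ye_j)$, and the same argument applies. ∎

### B.2 Proof of Lemma 5

Let $u,\widetilde u$ start from $a,\Pi_Na$. Set
$$r=a-\Pi_Na,\qquad v(t)=e^{\nu t\Delta}r,\qquad e=u-\widetilde u,\qquad w=e-v.$$
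The tail $r$ is independent of $\Pi_Na$. Since $\|v(t)\|\le e^{-cN^2t}\|r\|$, on $\Omega_N$ we have
$$\|v\|_{L^2L^2}\le CMN^{-\sigma-1},\qquad\|v\|_{L^1L^2}\le CMN^{-\sigma-2}.\tag{7}$$

Put $K_0=\lceil\log^4N\rceil$. By Lemma 4, the modes of $u(T)$ and $\widetilde u(T)$ above $K_0$ have norm at most $e^{-c\log^3N}$. Only $N^{o(1)}$ modes remain. It suffices to bound $\langle e(T),\zeta\rangle$ uniformly over real unit Fourier modes $\zeta$ of frequency at most $K_0$.

*Step 1: the adjoint gradient.* Let $z$ solve (3) for any $t_1\le T$, with $m=\widetilde u$ or $m=(u+\widetilde u)/2$.

If $d=1$, then $z$ is the mean-zero part of a solution of $-\partial_ty=\nu y_{xx}+my_x$. The maximum principle gives $\|z\|\le C$.

If $d=2$, integration by parts, (6) and the Gagliardo–Nirenberg inequality give
$$|2\langle S(z)m,z\rangle|\le\|\nabla m\|_{L^4}\|z\|_{L^{8/3}}^2\le CM\|z\|^{3/2}\|\nabla z\|^{1/2}\le\nu\|\nabla z\|^2+CM^{4/3}\|z\|^2.$$
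In both dimensions, therefore, $\sup_t\|z\|\le Ce^{CM^{4/3}}=N^{o(1)}$.

Apply Duhamel's formula from time $\min(t+t_0,t_1)$, with $t_0=c/M^2$. Using (2) and $\|\nabla e^{\nu t_0\Delta}\|_{L^2\to L^\infty}\le C/t_0$,
$$\sup_t\|\nabla z\|_\infty\le\|\nabla\zeta\|_\infty+\frac C{t_0}\sup_t\|z\|+CM\sqrt{t_0}\,\sup_t\|\nabla z\|_\infty .$$
For small $c$ the last term is absorbed, and
$$\sup_t\|\nabla z\|_\infty\le N^{o(1)}.\tag{8}$$

*Step 2: higher regularity.* Put $\theta=s-\sigma<1/2$. The heat Duhamel operator maps $L^\infty H^\tau$ boundedly into $L^\infty H^{\tau+2-\theta}$. For $\tau\ge0$ we also have the product estimate (Kato and Ponce, 1988)
$$\|g_1g_2\|_{H^\tau}\le C\big(\|g_1\|_\infty\|g_2\|_{H^\tau}+\|g_2\|_\infty\|g_1\|_{H^\tau}\big).$$
In (1), these improve a bound on $\widetilde u$ in $L^\infty H^\tau$ to one in $L^\infty H^{\min(\sigma,\tau+1-\theta)}$. Starting from (6), finitely many steps give $\|\widetilde u\|_{L^\infty H^\sigma}\le CM^{C}$.

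In (3) with $m=\widetilde u$, they improve a bound on $z$ in $L^\infty H^{\tau+1}$ to one in $L^\infty H^{\tau+2-\theta}$, for $0\le\tau\le\sigma$. Starting from (8), we obtain
$$\|z(0)\|_{H^{\sigma+2-\theta}}\le N^{o(1)}.\tag{9}$$
For $m=\widetilde u$, both (8) and (9) use only the condition $\|\Pi_Na\|_*\le M$.

*Step 3: the remainder.* With $m=(u+\widetilde u)/2$,
$$\partial_tw=\nu\Delta w-2B(m,w)-2B(m,v),\qquad w(0)=0.$$
Equations (4) and (8) give $\sup_t\|\Pi_{K_0}w\|\le N^{o(1)}\|v\|_{L^1L^2}$.

Above frequency $K_0$, the $L^2$ operator norm of $\nabla e^{\nu t\Delta}$ has time integral $O(1/K_0)$. Also $\|\nabla e^{\nu t\Delta}g\|_{L^2L^2}\le C\|g\|$. The Young and Minkowski inequalities thus give
$$\|(I-\Pi_{K_0})w\|_{L^2L^2}\le\frac{CM}{K_0}\|w\|_{L^2L^2}+CM\|v\|_{L^1L^2}.$$
Since $M/K_0\to0$, we conclude from (7) that
$$\|w\|_{L^2L^2}\le N^{-\sigma-2+o(1)}.\tag{10}$$

*Step 4: Gaussian cancellation.* Now take $m=\widetilde u$ and $t_1=T$, so that $z$ is independent of $r$. Since $\partial_te=\nu\Delta e-2B(\widetilde u,e)-B(e,e)$, identity (4) gives
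$$\langle e(T),\zeta\rangle=\langle r,z(0)\rangle+\int_0^T\langle v,S(z)v\rangle\,dt+\int_0^T\langle2v+w,S(z)w\rangle\,dt.$$
On $\Omega_N$, the last term is at most $N^{-2\sigma-3+o(1)}$ in absolute value, by (7), (8) and (10). This suffices because $d\le2$.

For the first two terms, condition on $\Pi_Na$ with $\|\Pi_Na\|_*\le M$, and integrate over all $r$. By (9), the first has root mean square at most
$$CN^{-s-d/2}\|(I-\Pi_N)z(0)\|\le N^{-2\sigma-2-d/2+o(1)}.$$

The second term has mean zero. Indeed, stationarity makes $\mathbb E[v(t,x)\otimes v(t,x)]$ independent of $x$, while $S(z)$ has zero spatial mean. This term is a symmetric quadratic form $\langle r,Hr\rangle$ on the modes above $N$, with $\|H\|_{\rm op}\le N^{-2+o(1)}$ by (8). If $\mathcal C_r$ is the covariance of $r$, its variance is
$$2\operatorname{tr}\big((H\mathcal C_r)^2\big)\le2\|H\|_{\rm op}^2\sum_{|k|_\infty>N}\lambda_k^2\le N^{-4s-4-d+o(1)}.$$
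Summing over the modes $\zeta$ proves the lemma. ∎

### B.3 Proof of Lemma 6

Put $\ell=\log N$, $\varepsilon=e^{-\ell^2}$ and $K=\lceil N\ell^3\rceil$. Let $\widetilde u$ start from $\Pi_Na$, with $a\in\Omega_N$. Lemma 4(ii) gives $\sup_t\|(I-\Pi_K)\widetilde u\|\le\varepsilon$ for large $N$.

*Step 1: time interpolation.* Partition $[\varepsilon,T]$ by $\tau_1=\varepsilon$ and $\tau_{j+1}=\tau_j+\min(\tau_j,\ell^{-2})/16$, shortening the last interval. There are $O(\ell^2)$ intervals. On each, take the Chebyshev–Lobatto nodes of degree $\lceil\ell^2\rceil$. Let $\mathcal T$ be the set of all nodes, so that $T\in\mathcal T$ and $|\mathcal T|=O(\ell^4)$.

Let $\mathcal I$ be piecewise interpolation at these nodes, extended by zero on $[0,\varepsilon)$. Its Lebesgue constant is $O(\log\ell)$. By Lemma 4(i), $\widetilde u\otimes\widetilde u$ is holomorphic and bounded by $CM^2$ on a disc about $\tau_j$ whose radius is eight times the interval length. Comparison with its Taylor polynomial shows that the interpolation error on $[\varepsilon,T]$ is at most $\varepsilon$.

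*Step 2: a contraction.* Let $\chi$ clip each coordinate at the bound $CM$ in (6). For $U=(U(t))_{t\in\mathcal T}$, define
$$\mathcal F(U)(t)=e^{\nu t\Delta}\Pi_Na+\int_0^te^{\nu(t-t')\Delta}\Big(f-\tfrac d2\,\Pi_K\operatorname{div}\mathcal I[\chi(U)\otimes\chi(U)](t')\Big)\,dt'.$$
Use the norm $\max_{t\in\mathcal T}e^{-\beta t}\|U(t)\|$ with $\beta=\ell^{3/2}$. Every interval has length at most $1/\beta$. By (2), the Lipschitz constant of $\mathcal F$ is at most $CM\beta^{-1/2}\log\ell$, which is below $1/2$ for large $N$.

Apply $\Pi_K$ to the Duhamel formula for $\widetilde u$. Step 1 shows that $\mathcal F(\widetilde u)-\widetilde u$ has norm at most $CM^2\sqrt\varepsilon$, the largest contribution coming from $[0,\varepsilon)$.

*Step 3: the network.* ReLU layers implement clipping and the identity exactly. Multiplication on $[-CM,CM]^2$ can be approximated within $\varepsilon$ with constant width, depth $O(\log(M/\varepsilon))$ and weights $O(M^2)$ (Yarotsky, 2017, Proposition 3). This changes $\mathcal F$ by $O(\varepsilon\log\ell)$.

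The rest of $\mathcal F$ is one Fourier layer with cutoff $K$. Its multipliers have entries $O(\log\ell)$, and its bias is a trigonometric polynomial. The fields $U(t)$ and $\Pi_Na$ occupy $O(\ell^4)$ channels.

Start from $U=0$, perform $\lceil\ell^2\rceil$ approximate iterations, and output $\chi(U(T))$. The depth is $O(\ell^4)$, and the error is at most
$$Ce^{\beta T}M^2\big(2^{-\ell^2}+\sqrt\varepsilon\big)\le e^{-c\ell^2}.\qquad∎$$

### B.4 Proofs of Theorem 2 and Corollary 1

The energy inequality gives $\|\mathcal G(a)\|\le\|a\|+T\|f\|$. By Cauchy–Schwarz, the event $\Omega_N^c$ contributes at most $CM^2N^{-2d\gamma}$ to $\mathcal E(\Psi_N)^2$. Lemmas 5 and 6 therefore give
$$\mathcal E(\Psi_N)\le N^{-(2\sigma+2+d/2)+o(1)}.$$
The network has at most $N^d(\log N)^{O(1)}$ parameters. Choosing $\sigma$ close to $s$ proves Theorem 2.

The lower bound in Corollary 1 is Theorem 1 with $R\le P$. The upper bound follows by letting $\gamma'$ increase to $\gamma$ sufficiently slowly. ∎

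### B.5 The Vorticity Formulation

Taking the curl preserves the support conditions in Lemma 3. On $\mathcal Q\times\mathcal Q$, the vorticity of $\delta(p_\xi+q_\eta)$ is $O(h^{s-1}\sqrt{\log n})$, which tends to zero. Also $J(a)$ is a fixed multiple of a Fourier coefficient of $\operatorname{curl}\mathcal G(a)$. The proof of Theorem 1 therefore applies.

For Theorem 2, the first layer recovers $\Pi_Na$ from $\operatorname{curl}a$ by a Fourier multiplier. Append the multiplier $\operatorname{curl}\Pi_{K_0}$, whose norm is $N^{o(1)}$. On $\Omega_N$, Lemma 4 controls the discarded output modes. Off $\Omega_N$, use $\|\operatorname{curl}\mathcal G(a)\|\le C(1+\|a\|_{C^1})$. ∎

## C Proofs for Section 5

We prove Theorem 3. Call a quantity *quasi-polynomial* if it is at most $\exp((\log n)^{O(1)})$. Set $N=\lceil n^{1/d}\rceil$, and let $\phi_1,\dots,\phi_{n'}$ be the real orthonormal Fourier basis of $\Pi_N\mathcal H$. Then $n'=O(n)$ and $|\phi_j|\le\sqrt2$. Let $y_i$ be the cell centers of a grid with $Y^d$ cells.

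*Step 1: a pointwise solver.* The network $\Psi_N$ has polylogarithmic depth, and each layer is $N^{O(1)}$-Lipschitz in the supremum norm. The latter remains true when Fourier integrals are replaced by grid averages. On $\Omega_N$, all hidden states and the output are bounded and Lipschitz in $x$, with a quasi-polynomial constant $\Theta$.

Suppose the coefficients $\langle a,\phi_j\rangle$ are available at every point, each within $CMN/Y$. An ordinary ReLU network can then run the grid version of $\Psi_N$, storing all grid values in separate channels. Its outputs $o_i$ differ from $\Psi_N(a)(y_i)$ by at most $\Theta'/Y$, where $\Theta'$ is quasi-polynomial and independent of $Y$.

At the point $x$, output $\max_i(o_i-\Theta|x-y_i|_1)$ coordinatewise, followed by $\chi$. This takes $O(\log Y)$ further layers. For a suitable quasi-polynomial $Y$, the result is uniformly within $n^{-\gamma}$ of $\Psi_N(a)$.

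*Step 2: integer measurements.* For $\omega\in[0,1]$, put
$$t_{ij}(x)=Y\big(a(x)\cdot\phi_j(y_i)+2M\big)+\omega,\qquad z_j=\sum_i\lfloor t_{ij}(y_i)\rfloor .$$
On $\Omega_N$, the integers $z_j$ lie in $[0,Z)$ with $Z=\lceil6MY^{d+1}\rceil$. Moreover $Y^{-d-1}z_j-2M$ is within $CMN/Y$ of $\langle a,\phi_j\rangle$, as Step 1 requires.

For $\varrho<1/(2Y)$, let $b_i(x)=\operatorname{ReLU}(1-|x-y_i|_1/\varrho)$. These bumps have a common integral $I_\varrho$. For integers $1\le l\le\lceil5MY\rceil$, let $H_l$ be the ramp rising from $0$ to $1$ on $[l-\varrho,l]$.

On the support of $b_i$, the function $t_{ij}$ varies by at most $CMY\varrho$. Suppose every $t_{ij}(y_i)$ is farther than $(CMY+1)\varrho$ from the integers. Then each $H_l(t_{ij}(x))$ is constant on that support and equals $0$ or $1$. Consequently,
$$z_j=\frac1{I_\varrho}\int\sum_{i,l}\operatorname{ReLU}\big(b_i(x)+H_l(t_{ij}(x))-1\big)\,dx.\tag{11}$$
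The integrand is a pointwise ReLU network of constant depth.

For uniformly random $\omega$, the separation condition fails with probability $O(nMY^{d+1}\varrho)$. We can therefore fix $\omega$ and a quasi-polynomial $1/\varrho$ for which it fails with probability at most $n^{-4\gamma}$.

*Step 3: packing.* Divide the $z_j$ into at most $R$ lists, each of length at most $\lceil n'/R\rceil$. For a list $z_{j_1},z_{j_2},\dots$, linearity of (11) lets one scalar average compute
$$y=\sum_{i\ge1}z_{j_i}(2Z)^{-i}.$$
This is the only nonlocal layer, and its rank is at most $R$.

We decode by digit extraction, as in Bartlett, Maiorov and Meir (1998). We have $2Zy=z_{j_1}+y'$ with $0\le y'\le1/2$. One ReLU layer of width $O(Z)$ computes the floor exactly on $\bigcup_{0\le l<Z}[l,l+\frac12]$, and so recovers $z_{j_1}$ and $y'$. Repeating on all lists in parallel recovers every $z_j$ in $O(n/R)$ layers. The coordinate $x$ and the decoded integers are carried in separate channels.

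Compose with Step 1. All widths and weights are quasi-polynomial, and the depth is at most $(n/R)(\log n)^C$. The output is always bounded by $CM$, so the exceptional events contribute $O(Mn^{-\gamma})$ to the error, as in B.4. The total error is at most $\mathcal E(\Psi_N)+O(Mn^{-\gamma})$. For $\sigma$ close to $s$ and $n$ large, this is at most $n^{-\gamma'}$. ∎
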